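# Too Many Particles: Sample-Size Thresholds in Particle Filtering for Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that increasing the sample size can destroy the convergence of the particle filtering framework for optimization of Zhou, Fu, and Marcus. The objective is a generic smooth multimodal function on a torus. The system noise is Gaussian with standard deviation $\sigma_k\propto k^{-\alpha}$, $0<\alpha<1/2$, and resampling with replacement occurs at every iteration. For a constant observation that gives every point positive weight, we prove that a filter with $N$ particles converges in distribution to a single draw from the noise-free posterior after $2N-2$ observations. With a nondecreasing sample size $N_k\sim c\log k$, the algorithm converges to the global optimum if $c$ is *below* an explicit threshold. Above the threshold it is trapped with positive probability. This persists until $N_k$ reaches $\exp(A/\sigma_k)$, where $A$ is an Agmon distance, and beyond that convergence returns. If the observations are running maxima of sample quantiles, the first range of convergence disappears, and we identify the single threshold that remains.

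## I. Introduction

Zhou, Fu, and Marcus [19] treat the maximizer of a function as the hidden state of a dynamic system and search for it with a particle filter. They prove that the exact filter concentrates on the optimum when the system noise dies out suitably, and they appeal to the convergence theory of particle filters for the algorithm itself. That argument sends the sample size to infinity before the number of iterations. It suggests that the sample size governs only the accuracy of an approximation, so that more particles should do no harm.

We ask whether this is so. *If the algorithm converges with sample sizes $N_k$, does it still converge with larger ones?* The answer is no. A small sample collapses into a cluster, and resampling moves this cluster like a Langevin diffusion at inverse temperature $2(N_k-1)$. A growing sample size is therefore a cooling schedule, and it can cool too fast. A much larger sample escapes local optima in another way, by sending a rare line of descent across the surrounding valley.

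We work with a smooth objective on a torus that has finitely many critical points and several local maxima of distinct heights. For Gaussian noise $\sigma_k=\sigma_1k^{-\alpha}$ with $\alpha<1/2$, a constant observation not exceeding any function value, and nondecreasing $N_k\to\infty$, we obtain the following picture. The constants $D$ and $A$ are defined in (2) and (3).

| Sample size | Outcome |
|---|---|
| $N_k\sim c\log k$, $\ c<(1-2\alpha)/(2D)$ | converges in probability |
| $N_k\sim c\log k$, $\ c>(1-2\alpha)/(2D)$ | trapped with positive probability |
| $\log k\ll N_k\le e^{s/\sigma_k}$, $\ s<A$ | trapped with positive probability |
| $N_k\ge e^{s/\sigma_k}$, $\ s>A$ | converges almost surely |

Our main result, Theorem 2, gives the first threshold as a series test valid for every nondecreasing, unbounded, subpolynomial sample size. Theorem 3 locates the other end of the range of failure. Theorem 4 treats the quantile observations suggested in [19].

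Several earlier works study filters with artificial noise. Ionides et al. [12] bound the particle error uniformly in time at a fixed noise level. Gerber and Douc [6] and Chen et al. [4] prove consistency of the exact filter for vanishing noise, using occasional heavy-tailed moves when the decay is slow. The particle error bound in [4] has the form $C_k/\sqrt N+\epsilon_k$, with the growth of $C_k$ left open. For genetic algorithms on finite spaces with increasing selection pressure, Cerf [2] and Del Moral and Miclo [5] prove convergence when the population is large enough. Our series test has the form of Hajek's criterion for simulated annealing [8], and $D$ is the constant of [9], although the algorithm has no temperature parameter or acceptance step.

The mechanisms have precedents in other fields. Population size appears as an inverse temperature in Lande [14], for fixed genetic variance, and in Sella and Hirsh [17], for rare mutations. Weissman et al. [18] find that the time to cross a discrete fitness valley need not be monotone in population size. Champagnat and Hass [3] separate the slow mean of a population from its fast shape. Agmon distances [1] govern quantum tunneling, which has also been studied for diffusion Monte Carlo [11]. Our contribution is to prove matching conditions for convergence and failure of the finite-sample algorithm over an infinite horizon. The main difficulty is that escapes can be much rarer than the error in the diffusion approximation. We overcome it with a Lyapunov function whose drift dominates its own derivatives up to a polynomial factor.

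## II. Particle Filtering with Vanishing System Noise

Consider the problem $x^*=\arg\max_{x\in\mathcal X}H(x)$ on the torus $\mathcal X=\mathbb R^n/\mathbb Z^n$, where $H_{lb}\le H\le H_{ub}$. Write $H^*=H(x^*)$. We study the bootstrap algorithm of [19] with a Gaussian kernel and a varying sample size.

*Algorithm 1:* Start from any probability measure $\hat b_0$. For $k=1,2,\ldots$:

- *Step 1: Resampling.* Draw $N_k$ parents independently from $\hat b_{k-1}$.
- *Step 2: Perturbation.* Add $\sigma_k\xi_k^i$ to the $i$th parent to obtain $x_k^i$, where the $\xi_k^i$ are independent standard normal vectors.
- *Step 3: Observation.* Choose $y_k\ge y_{k-1}$.
- *Step 4: Weighting.* Let $\hat b_k$ give $x_k^i$ mass proportional to $\varphi(H(x_k^i)-y_k)$. If all weights vanish, keep $\hat b_k=\hat b_{k-1}$.

*Assumption 1:* $H$ is $C^\infty$ and has finitely many critical points. It has at least two local maximizers, and their values are distinct.

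*Assumption 2:* The density $\varphi$ vanishes outside $[0,H_{ub}-H_{lb}]$. On this interval it is positive and $C^\infty$, with $\varphi'>0$.

*Assumption 3:* $\sigma_k=\sigma_1k^{-\alpha}$ with $\sigma_1>0$ and $0<\alpha<1$. The sample sizes $N_k\ge2$ are deterministic and nondecreasing.

These assumptions hold throughout. Assumption 2 is a smooth version of condition (C) in [19]. Assumption 1 implies that every local maximizer $a$ is strict, and that
$$\{H\ge H(a)\}\setminus\{a\}\subset\overline{\{H>H(a)\}}.\tag{1}$$

We write $\mu(f)=\int f\,d\mu$. The algorithm *converges* if $\hat b_k(H)\to H^*$ in probability. It is *trapped* if $\limsup_k\hat b_k(H)<H^*$ with positive probability.

Until Section V, the observation is constant: $y_k=y\in[H_{lb},\min H]$. Define
$$V=\log\varphi(H-y),\qquad G=V(x^*)-V,\qquad M(x)=\inf_{\gamma:\,x\to x^*}\max_\gamma G,$$
where $\gamma$ ranges over piecewise smooth paths. The thresholds involve the positive constants
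$$D=\max_x\,\{M(x)-G(x)\},\tag{2}$$
$$A=\max_a\ \inf_{\gamma:\,a\to\{V>V(a)\}}\int_\gamma\sqrt{2(V(a)-V)_+}\,|dx|,\tag{3}$$
where $a$ ranges over the local maximizers other than $x^*$.

Let $\mu_k$ be the unweighted empirical measure of the $x_k^i$. Put $g_k=\mu_k(G)$ and $v_k=\operatorname{Var}_{\mu_k}V$. Let $K_k$ be the transition kernel of Step 2, and let $\mathbb E_k$ denote expectation given the history $\mathcal F_k$. The positive constants $c,C$ may change from line to line. Since $V$ is bounded,
$$c\,g_k\le H^*-\hat b_k(H)\le Cg_k,\qquad \|\hat b_k-\mu_k\|_{TV}\le C\sqrt{v_k}.\tag{4}$$

Lemmas 1–6 use only the following property of $V$, which will let us modify $V$ later.

(P) $V$ is $C^\infty$, and for some $\delta_0>0$ its global maximizer is the only critical point in $\{G\le2\delta_0\}$.

Our first lemma is a quantitative finite-sample form of [19, Lemma 1].

*Lemma 1:* There are $c_0,C_0>0$ such that, for $0<\lambda\le N_{k+1}/2$,
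$$\mathbb E_k e^{-\lambda\mu_{k+1}(V)}\le\exp\{-\lambda(\mu_k(V)+c_0v_k-C_0\sigma_{k+1}^2)\}.$$

*Proof:* Put $t=\lambda/N_{k+1}$. The left side equals $\hat b_k(K_{k+1}e^{-tV})^{N_{k+1}}$. Since $|\Delta e^{-tV}|\le Ct$, we have $K_{k+1}e^{-tV}\le e^{-tV+C_0t\sigma_{k+1}^2}$. The function $\Lambda(s)=\log\mu_k(e^{sV})$ satisfies $\Lambda''\ge e^{-\max G}v_k$ on $[0,1]$. Hence
$$-\log\hat b_k(e^{-tV})=\Lambda(1)-\Lambda(1-t)\ge t\Lambda'(1/2)\ge t(\mu_k(V)+c_0v_k).\qquad\blacksquare$$

Thus selection gains a multiple of the variance, while noise loses at most a multiple of $\sigma_k^2$. We next show that the gain prevails away from critical values.

When $N_k\to\infty$, the nonempty sets $J_N=\{k\ge1:N_{k+1}=N\}$ are called *blocks*. A block *starts* at $\min J_N$ and *ends* at $\max J_N+1$. Its *duration* is $T_N=\sum_{k\in J_N}\sigma_{k+1}^2$. A *descent* through $I=[t_1,t_2]$ begins at time $k$ if $\mu_k(V)>t_2$ and the first later value of $\mu_l(V)$ outside $I$ is below $t_1$.

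*Lemma 2:* Suppose that $N_k\to\infty$, that $t_1<t_2$, and that $I$ contains no critical value of $V$. For large $N$, given the history at the start of $J_N$, the probability that a descent through $I$ begins in $J_N$ is at most $(1+T_N)e^{-N(t_2-t_1)/8}$.

*Proof:* For $0<\omega\le1$, define
$$f_k=e^{\mathrm i\omega V/\sigma_k},\qquad \chi_k=|\mu_k(f_k)|,\qquad \theta=1-e^{-\omega^2|\nabla V|^2/2}.$$
Since $1/\sigma_{k+1}-1/\sigma_k\to0$, Taylor's formula gives $K_{k+1}f_{k+1}=(1-\theta)f_k+o(1)$ uniformly. Comparing $f_k$ with the constant $e^{\mathrm i\omega\mu_k(V)/\sigma_k}$ shows that both $1-\chi_k$ and $\mu_k|f_k-\mu_k(f_k)|$ are at most $2\omega\sqrt{v_k}/\sigma_k$. As $0\le\theta\le C\omega^2$, it follows that
$$|\mu_k((1-\theta)f_k)|\le\chi_k-\mu_k(\theta)+C\omega^3\sqrt{v_k}/\sigma_k.$$

We have $\theta\ge c_1\omega^2$ wherever $V$ lies in a fixed small neighborhood of $I$. If $\mu_k(V)\in I$, Markov's inequality therefore gives $\mu_k(\theta)\ge c_1\omega^2-C\sqrt{v_k}$. The mean sampling error of $\mu_{k+1}(f_{k+1})$ is at most $N_{k+1}^{-1/2}$. Together with (4), this shows that for large $k$ and $\mu_k(V)\in I$,
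$$\mathbb E_k\chi_{k+1}\le\chi_k-c_1\omega^2+C_1\omega^3\sqrt{v_k}/\sigma_k+o(1),\tag{5}$$
where $c_1$ and $C_1$ do not depend on $\omega$.

Set $B=(C_0+2)/(c_1\omega^2)$, and fix $\omega$ so small that $BC_1\omega^3\le2\sqrt{c_0}$. Let $\Phi_k=\mu_k(V)-B\sigma_k^2\chi_k$. Changing one particle changes $\chi_{k+1}$ by at most $2/N_{k+1}$. The bounded differences inequality [15] then gives
$$\log\mathbb E_ke^{t\chi_{k+1}}\le t\,\mathbb E_k\chi_{k+1}+t^2/(2N_{k+1}).$$
By Lemma 1 and the Cauchy–Schwarz inequality, for $0<\lambda\le N_{k+1}/4$,
$$\frac1\lambda\log\mathbb E_ke^{-\lambda(\Phi_{k+1}-\Phi_k)}\le-c_0v_k+C_0\sigma_k^2+B\sigma_k^2(\mathbb E_k\chi_{k+1}-\chi_k)+B^2\sigma_k^4.$$
The right side is always at most $C\sigma_k^2$. If $\mu_k(V)\in I$, then by (5) it is at most $-(\sqrt{c_0v_k}-\sigma_k)^2-\sigma_k^2+o(\sigma_k^2)\le0$.

Take $\lambda=N/4$ and $Z_k=e^{-\lambda(\Phi_k-t_2)}$. Start this process at the first $k\in J_N$ with $\mu_k(V)>t_2$. Stop it when $\mu_k(V)<t_1$, or when $k\notin J_N$ and $\mu_k(V)>t_2$. Its initial value is at most $e^{o(N)}$. Its drift is at most $\sigma_{k+1}^2e^{o(N)}$ for $k\in J_N$, and is nonpositive afterwards. A descent beginning in $J_N$ forces it to reach $e^{N(t_2-t_1)/4}$. The maximal inequality for nonnegative supermartingales finishes the proof. ■

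## III. The Sample Size as an Inverse Temperature

In this section $N_k=k^{o(1)}$. Put $r_k=\sigma_k^{9/10}$. Call time $k$ *regular* if the particles have diameter at most $r_k$ and all $|\xi_k^i|\le\log k$.

*Lemma 3:* For large $k$, time $k$ is irregular with probability at most $e^{-c\log^2k}$. If $j$ is large and the diameter at time $j$ is at most $\sigma_j$, the same bound holds given $\mathcal F_j$ for all $k>j$.

*Proof:* Put $N=N_k$ and $m=\lceil C'N^4\rceil$, with $C'$ to be chosen. Consider $m$ consecutive iterations in $[k/2,k]$ starting at time $i$, and condition on $\mathcal F_i$. Let $h_t$ be the probability that two independent uniform draws from generation $t$ have different ancestors in generation $i$. By (4),
$$\mathbb E_th_{t+1}\le(1-1/N)h_t+C\sqrt{v_t}.$$
Lemma 1 and Jensen's inequality give $\sum_t\mathbb Ev_t\le C(1+m\sigma_i^2)\le C$. Summing the recursion yields $\sum_t\mathbb Eh_t\le CN\sqrt m$. While two ancestral lines remain, $h_t\ge1/N$. Hence two lines survive all $m$ iterations with probability at most $CN^2/\sqrt m$, which is at most $1/2$ for large $C'$.

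Apply this to $\lceil\log^2k\rceil$ successive intervals, and use the Gaussian tail bound. Except with probability $e^{-c\log^2k}$, generation $k$ has a common ancestor $k^{o(1)}$ iterations earlier, and all intervening $|\xi_t^i|$ are at most $\log k$. Its diameter is then at most $k^{o(1)}\sigma_k\le r_k$. For the conditional statement, if these intervals reach back before $j$, trace the particles only to time $j$. ■

A cluster of small diameter can be lifted to $\mathbb R^n$, so its mean $z_k$ and covariance matrix $\Sigma_k$ under $\mu_k$ are well defined. For a given $N$ and a smooth function $u$, define
$$Lu=\tfrac12\Delta u+(N-1)\nabla V\cdot\nabla u,$$
$$\tilde u_k=u(z_k)+N\nabla u(z_k)^{\top}\Sigma_k\nabla V(z_k)+\tfrac12\operatorname{tr}\big(\Sigma_k\nabla^2u(z_k)\big).$$
This is a perturbed test function in the sense of [13]. The added terms cancel the dependence of the drift on the shape of the cluster.

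*Lemma 4:* Let $k$ be large and regular, and let $N=N_{k+1}$. Let $\mathcal E$ be the event that all $|\xi_{k+1}^i|\le\log(k+1)$. Then
$$\big|\mathbb E_k[(\tilde u_{k+1}-\tilde u_k)1_{\mathcal E}]-\sigma_{k+1}^2Lu(z_k)\big|\le CNr_k^3\,\|u\|,$$
where $\|u\|$ bounds the derivatives of $u$ of orders one to three within distance $2r_k$ of $z_k$.

*Proof:* On the cluster, $d\hat b_k/d\mu_k=1+\nabla V(z_k)\cdot(x-z_k)+O(r_k^2)$. Write $\zeta=z_{k+1}-z_k$ and $\sigma=\sigma_{k+1}$. The new particles are conditionally independent, so up to errors $O(r_k^3)$,
$$\mathbb E_k\zeta=\Sigma_k\nabla V(z_k),\qquad \mathbb E_k\zeta\zeta^\top=\frac{\Sigma_k+\sigma^2\mathrm{Id}}N,\qquad \mathbb E_k[\Sigma_{k+1}-\Sigma_k]=\frac{(N-1)\sigma^2\mathrm{Id}-\Sigma_k}N.$$
Inserting $1_{\mathcal E}$ changes these expectations by less than any power of $1/k$. On $\mathcal E$ we have $|\zeta|\le2r_k$ and $\Sigma_{k+1}=O(r_k^2)$. Therefore, up to $O(Nr_k^3\|u\|)$, the difference $\tilde u_{k+1}-\tilde u_k$ equals
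$$\nabla u\cdot\zeta+\tfrac12\zeta^\top\nabla^2u\,\zeta+N\nabla u^\top(\Sigma_{k+1}-\Sigma_k)\nabla V+\tfrac12\operatorname{tr}\big((\Sigma_{k+1}-\Sigma_k)\nabla^2u\big),$$
with derivatives taken at $z_k$. In expectation the terms containing $\Sigma_k$ cancel, and the others sum to $\sigma^2Lu(z_k)$. ■

*Theorem 1:* Suppose that the observation is constant, $N_k=N$ is fixed, and $\alpha\le1/2$. Then $\hat b_k$ converges in distribution to the point mass $\delta_X$, where $X$ has density proportional to $\varphi(H(x)-y)^{2N-2}$.

*Proof:* The elliptic operator $L$ is self-adjoint with respect to this density. Its eigenfunctions are smooth and span a dense subspace of $C(\mathcal X)$, and the nonconstant ones have mean zero and negative eigenvalues. Let $Lu=-\lambda u$ with $\lambda>0$, and put $a_k=\mathbb E[\tilde u_k1_{\{k\text{ regular}\}}]$. Lemmas 3 and 4 give
$$a_{k+1}=(1-\lambda\sigma_{k+1}^2)a_k+o(\sigma_{k+1}^2).$$
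Since $\sum\sigma_k^2=\infty$, we obtain $a_k\to0$. Thus $x_k^1$ converges in distribution to $X$, while the diameter of the sample tends to zero in probability. ■

*Remark 1:* The limiting density is the exact filtering density of [19] after $2N-2$ observations, for a uniform prior and no system noise. In this sense, $N$ particles retain exactly $2N-2$ observations, however many they receive.

When $N$ grows, the error in Lemma 4 must be controlled over times exponential in $N$. The next lemma makes this possible. Put $\beta=2(N-1)$ and $w=e^{\beta G}$. Let $Q$ denote a quantity of the form $CN^C$, which we enlarge finitely many times.

*Lemma 5:* For large $N$ there is a smooth function $u$ such that
$$w\le u\le Qe^{\beta M},\qquad Lu\le Q-2w,\qquad |\nabla^pu|\le Qw\quad(p=1,2,3).$$

*Proof:* Let $Z=\int w^{-1}dx$, so that $c\beta^{-n}\le Z\le1$. The equation
$$\operatorname{div}(w^{-1}\nabla f)=w^{-1}/Z-1\tag{6}$$
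has a smooth solution, because its right side has integral zero. Normalize it by $\min f=0$. Equation (6) says that $2Lf=1/Z-w$.

We first bound $\Theta=\max|\nabla f|/w$. On a ball of radius $1/\beta$, the function $w$ varies by a bounded factor. After rescaling this ball to unit size, the coefficients of the equation are bounded in $C^2$. Interior Schauder estimates [7, Ch. 6] bound the derivatives of a solution up to order three at the center by a constant times the sum of its oscillation and the $C^2$ norm of the right side. Hence
$$|\nabla^pf|\le C\beta^{p-1}(\Theta+1/Z)\,w,\qquad p=2,3.\tag{7}$$

Suppose that $\Theta\ge1/Z$, and let $x_0$ attain $\Theta$. By (7), $|\nabla f|\ge\Theta w(x_0)/2$ on a ball $\mathcal B$ of radius $c/\beta$ about $x_0$. Clip $f$ to its range on $\mathcal B$, subtract $\min_{\mathcal B}f$, and use the result as a test function in (6). The right side of (6) has $L^1$ norm at most $2$, so
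$$c\beta^{-n}\Theta^2w(x_0)\le\int_{\mathcal B}w^{-1}|\nabla f|^2dx\le2\operatorname{osc}_{\mathcal B}f\le C\Theta w(x_0)/\beta.$$
This gives $\Theta\le C\beta^{n-1}$. In every case, then, $\Theta\le C\beta^n$, and $|\nabla^pf|\le Qw$ for $p=1,2,3$.

Next we bound $f$. Divide $\mathcal X$ into $\beta^n$ closed cubes of side $1/\beta$. The cubes meeting a nearly optimal path from $x$ to $x^*$ have a connected union, on which $w\le Ce^{\beta M(x)}$. Summing oscillations over them gives $|f(x)-f(x^*)|\le Qe^{\beta M(x)}$.

By (P), following the gradient flow shows that $M=G$ on $\{G\le2\delta_0\}$. At a minimizer $x_1$ of $f$ we have $Lf\ge0$, so $w(x_1)\le1/Z$. For large $N$ this implies $e^{\beta M(x_1)}=w(x_1)\le Q$. Hence $f(x^*)\le Q$, and $f\le Qe^{\beta M}$ everywhere.

Finally, $Lw=\frac\beta2(\Delta G)w\le C_2\beta w$. The function $u=w+2(C_2\beta+2)f$ has all the stated properties. ■

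*Lemma 6:* Suppose that $N_k\to\infty$, and fix $0<\eta\le\delta_0/3$. Let $j$ be the start of $J_N$, let $l\ge j$ be no later than its end, and put $T=\sum_{j<k\le l}\sigma_k^2$. Consider the following events, where $d$ and $d'$ are fixed:

(a) $g_j\le2\eta$ and $g_l\ge3\eta$;

(b) $g_j\le2\eta$ and $g_l\ge\eta$, provided $T\ge e^{\sqrt N}$;

(c) $g_l\ge\eta$, provided $T\ge e^{2dN}$ and $d>D$;

(d) $g_j\le2\eta$ and $\max_{j\le k\le l}g_k\ge d'$, provided $T\le e^{2dN}$ and $2\eta\le d<d'$.

For large $N$ and each event, the probability given $\mathcal F_j$ that it occurs and all times in $[j,l]$ are regular is at most $e^{-cN}$.

*Proof:* Take $u$ from Lemma 5. Set $W_k=\tilde u_k$ and $w_k=w(z_k)$ if all times in $[j,k]$ are regular, and set both to zero otherwise. Write $s_k=\sigma_{k+1}^2$. Since $Q=k^{o(1)}$, in the regular case we have $W_k=(1+o(1))u(z_k)$ and $w_k=(1+o(1))e^{\beta g_k}$, and also $\tilde u_{k+1}>0$ on $\mathcal E$. The error in Lemma 4 is at most $Qr_k^3w_k\le s_kw_k$. Consequently
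$$\mathbb E_kW_{k+1}\le W_k+s_k(Q-w_k).\tag{8}$$
In the regular case $W_k\ge e^{\beta g_k}/2$. Also $W_j\le e^{CN}$ always, and $W_j\le Qe^{2\eta\beta}$ if $g_j\le2\eta$. By (8) and the maximal inequality, the probability in (d) is at most $2(W_j+QT)e^{-\beta d'}$, which proves that case.

For the other cases, put $\nu=2+\max G/\delta_0$ and $R_*=e^{\beta\delta_0}$. We have $M\le G+D$ and $M\le\max\{G,\ \delta_0+\nu(G-\delta_0)\}$. Lemma 5 then gives, after fixing $Q$ large enough,
$$w_k\ge\kappa(W_k)W_k,\qquad \kappa(R)=Q^{-1}\max\big\{e^{-\beta D},\ \min\big(1,(R_*/R)^{1-1/\nu}\big)\big\}.$$
The function $\kappa$ is nonincreasing and satisfies $\kappa(2R)\ge\kappa(R)/2$. For $R\ge1$ it is at least $Q^{-1}R^{1/\nu-1}$.

Given $R_l\ge1$, define backwards in time
$$R_k=R_{k+1}\big(1+s_k\kappa(R_{k+1})/2\big)\le2R_{k+1}.$$
If $W_k\le R_k$, then $w_k\ge\kappa(R_{k+1})W_k/2$. Thus (8) implies
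$$\mathbb E_k\min(1,W_{k+1}/R_{k+1})\le\min(1,W_k/R_k)+Qs_k/R_{k+1},$$
and this inequality is trivial if $W_k>R_k$. Moreover,
$$\sum_{k=j}^{l-1}\frac{s_k}{R_{k+1}}\le2Q\sum_{k=j}^{l-1}\frac{R_k-R_{k+1}}{R_{k+1}^{1+1/\nu}}\le8\nu QR_l^{-1/\nu}.$$
Therefore
$$\mathbb P(W_l\ge R_l\mid\mathcal F_j)\le W_j/R_j+8\nu Q^2R_l^{-1/\nu}.\tag{9}$$

The recursion also gives $\log R_j\ge T\kappa(R_j)/4$. For (a), take $R_l=e^{3\eta\beta}/2$ and use $R_j\ge R_l$. For (b) and (c), take $R_l=e^{\eta\beta}/2$. In (b) we have $R_j\ge R_*$, since otherwise $\kappa(R_j)=1/Q$ and $\log R_j\ge e^{\sqrt N}/(4Q)>\log R_*$. In (c) we have $\log R_j\ge e^{2(d-D)N}/(4Q)$. In each case the bound (9) is at most $e^{-cN}$. ■

*Theorem 2:* Suppose that the observation is constant, $N_k\to\infty$, and $N_k=k^{o(1)}$.

(i) If $\sum_k\sigma_k^2e^{-2dN_k}=\infty$ for some $d>D$, then Algorithm 1 converges.

(ii) If $\sum_k\sigma_k^2e^{-2dN_k}<\infty$ for some $d<D$, then Algorithm 1 is trapped.

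*Proof:* Apart from its first term, the series equals $\sum_NT_Ne^{-2dN}$.

We first show that a cluster near the optimum remains controlled from block to block. Call $J_N$ *short* if $T_N<e^{\sqrt N}$, and *long* otherwise. Suppose that $g_j<\eta$ at the start $j$ of a block $J_{N'}$. From time $j$ on, exclude three events:

- an irregular time;
- a descent through $[V(x^*)-2\eta,\,V(x^*)-\eta]$ that begins in a short block;
- event (b) of Lemma 6 over a long block.

By induction, $g_k<\eta$ at the end of each long block, and $g_k\le2\eta$ throughout each intervening run of short blocks. In particular,
$$g_k\le2\eta\quad\text{at the start of every block from time } j\text{ on}.\tag{10}$$
Lemma 3 controls the first excluded event. By Lemmas 2 and 6, the other two add probability at most $\sum_{N\ge N'}(2+e^{\sqrt N})e^{-cN}$, which tends to zero as $N'\to\infty$.

(i) After decreasing $d$ slightly, we have $T_N\ge e^{2dN}$ for infinitely many $N$, still with $d>D$. By Lemmas 3 and 6(c), $g_j<\eta$ at the end $j$ of such a block with probability tending to one. Then (10) and Lemma 6(a) show that $\sup_{l\ge j}\mathbb P(g_l\ge3\eta)\to0$ along these $j$. Since $\eta$ is arbitrarily small, (4) gives convergence.

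(ii) We may assume $d>0$. For all large $N$ we have $T_N\le e^{2dN}$. Let $a$ attain the maximum in (2), and let $\mathcal C$ be the component of $\{G<M(a)\}$ containing $a$. Concatenating paths shows that $M\ge M(a)$ on $\mathcal C$. Hence $G\ge M(a)-D=G(a)$ on $\mathcal C$. By Assumption 1, $a\ne x^*$ is the unique maximizer of $V$ on $\mathcal C$.

Choose $d<d'<d''<D$. Let $\vartheta$ be a smooth nondecreasing function that is the identity above $V(a)-d''$ and is constant on a neighborhood of $(-\infty,V(a)-D]$. Define $\tilde V=\vartheta(V)$ on $\mathcal C$, and extend it by that constant. Then $\tilde V$ satisfies (P), with global maximizer $a$.

Let $j$ be the start of a late block. Because Gaussian kernels have full support, with positive probability time $j$ is regular and all particles lie within $\sigma_j/2$ of $a$. From this configuration, run the algorithm with weights $e^{\tilde V}$. Apply Lemma 3, (10), and Lemma 6(d) to $\tilde V$, with $\eta$ small. With probability tending to one as $j\to\infty$, every $k\ge j$ is regular and satisfies $\mu_k(\tilde V)>V(a)-d'$.

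On this event all particles stay in $\{\tilde V>V(a)-d''\}\subset\mathcal C$, where $\tilde V=V$. The original algorithm assigns these trajectories the same probability, so it is trapped. ■

*Remark 2:* For $\alpha<1/2$, the critical sample size is $(1-2\alpha)\log k/(2D)$. For $\alpha=1/2$, it is $\log\log k/(2D)$. For $\alpha>1/2$, every unbounded subpolynomial sample size leads to trapping.

## IV. The Return of Convergence for Large Samples

We now determine how far the range of failure extends. The following lemma says that a recurring subpopulation cannot keep a selective advantage forever.

*Lemma 7:* Let $Y_k\in[0,N_k]$ be adapted, and let $\tau\ge j$ be a stopping time. Let $\kappa>1$, and let $\epsilon_k\ge0$ be deterministic with $\sum\epsilon_k=\infty$. Suppose that for $j\le k<\tau$,
$$\mathbb E_k[e^{-Y_{k+1}}1_{\{k+1<\tau\}}]\le\exp\big(-\max\{\kappa Y_kN_{k+1}/N_k,\ \epsilon_k\}\big).$$
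Then $\tau<\infty$ almost surely.

*Proof:* The maximum is at least $Y_k+(1-1/\kappa)\epsilon_k$, so $\mathbb E[e^{-Y_k}1_{\{k<\tau\}}]\to0$. Hence $\mathbb P(k<\tau,\ Y_k\le R)\to0$ for every $R$.

Fix $1<\kappa'<\kappa$. By Markov's inequality, the event $\{k+1<\tau,\ Y_{k+1}/N_{k+1}<\kappa'Y_k/N_k\}$ has conditional probability at most $e^{-(\kappa-\kappa')Y_k}$. If $\tau=\infty$ and $Y_k>R$, such an event must eventually occur, because $Y_l/N_l\le1$. Summing over its first occurrence gives
$$\mathbb P(\tau=\infty)\le\sum_{i\ge0}\exp\{-(\kappa-\kappa')(\kappa')^iR\}.$$
Let $R\to\infty$. ■

*Theorem 3:* Suppose that the observation is constant and $N_k/\log k\to\infty$.

(i) If $\sum_kN_ke^{-s/\sigma_k}=\infty$ for some $s>A$, then $\hat b_k(H)\to H^*$ almost surely.

(ii) If $\sum_kN_ke^{-s/\sigma_k}<\infty$ for some $s<A$, then Algorithm 1 is trapped.

*Proof:* The bounds in Lemma 2 are now summable over $N$. Applying them to intervals with rational endpoints shows that $\mu_k(V)$ converges almost surely. Lemma 1 with $\lambda=N_{k+1}/2$ and the Borel–Cantelli lemma give $\mu_{k+1}(V)\ge\mu_k(V)+c_0v_k-o(1)$. Thus $v_k\to0$, and $m_k=\log\mu_k(e^V)$ has the same limit as $\mu_k(V)$.

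(i) Fix $\ell\in[\min V,V(x^*))$. It suffices to show that the limit almost surely avoids some neighborhood of $\ell$, since countably many such neighborhoods cover this interval. Define
$$\rho=\sqrt{2(\ell+2\epsilon-V)_+},\qquad S(x)=\inf_{\gamma:\,x\to\{V\ge\ell+3\epsilon\}}\int_\gamma\rho\,|dx|,\qquad \psi_k=e^{-S/\sigma_k}.$$
Each point of $\{V=\ell\}$ is either a local maximizer or a limit of points of $\{V>\ell\}$. By (3) and compactness, we can fix $\epsilon>0$ so small that $S\le s$ on $\{|V-\ell|\le\epsilon\}$. We claim that, uniformly on $\mathcal X$,
$$K_{k+1}\psi_{k+1}\ge e^{\rho^2/2-o(1)}\psi_k.\tag{11}$$

Note that $\psi_{k+1}=e^{o(1)}\psi_k$. If $V(x)\ge\ell+5\epsilon/2$, then $\rho=0$ and $S$ is constant on a ball of fixed radius about $x$, so (11) holds there. Otherwise $x$ is bounded away from the target set. Fix $R$ and write $\sigma=\sigma_{k+1}$. Every path from $x$ to the target crosses the sphere of radius $R\sigma$, so for some unit vector $\mathbf e$,
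$$S(x)\ge S(x+R\sigma\mathbf e)+R\sigma(\rho(x)-o(1)).$$
For $|\xi|\le R^{1/4}$ we have $|R\mathbf e-\xi|\le R-\mathbf e\cdot\xi+R^{-1/2}$. Joining $x+\sigma\xi$ to $x+R\sigma\mathbf e$ by a segment gives
$$\big(S(x)-S(x+\sigma\xi)\big)/\sigma\ge\rho(x)\,\mathbf e\cdot\xi-CR^{-1/2}-o(1).$$
Exponentiate and integrate over these $\xi$. Letting $k\to\infty$ and then $R\to\infty$ proves (11).

For large $j$, let $\tau$ be the first $k\ge j$ at which $m_k>\ell+\epsilon$ or $\mu_k(|V-\ell|\le\epsilon)<1/2$. Put $Y_k=\delta N_k\mu_k(\psi_k)$ with $0<\delta<1$. Conditional independence gives
$$\mathbb E_ke^{-Y_{k+1}}\le\exp\{-\delta(1-\delta)N_{k+1}\hat b_k(K_{k+1}\psi_{k+1})\}.$$
Since $V+\rho^2/2\ge\ell+2\epsilon$, inequality (11) shows that $\hat b_k(K_{k+1}\psi_{k+1})\ge e^{\epsilon/2}\mu_k(\psi_k)$ before time $\tau$. Before time $\tau$ we also have $Y_k\ge\delta N_ke^{-s/\sigma_k}/2$. For small $\delta$, Lemma 7 gives $\tau<\infty$ almost surely. This holds for all large $j$, so the limit is not in $(\ell-\epsilon,\ell+\epsilon)$.

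(ii) Necessarily $s>0$. Let $a$ attain the maximum in (3). Let $S_0$ be the distance from $a$ for the length element $\sqrt{2(V(a)-V)_+}\,|dx|$. Choose $s'<A$, $0<t<1$, and $\epsilon>0$ with $ts'-3\epsilon\ge s$. By (1) and compactness, $V\le V(a)-\delta$ on $\{\epsilon\le S_0\le s'\}$ for some $\delta>0$. Put $\eta=(1-t^2)\delta/4$.

The function $S_0$ is Lipschitz, with $|\nabla S_0|^2\le2(V(a)-V)_+$ almost everywhere. Mollifying $tS_0$ gives a smooth $S$ such that $|S-tS_0|\le\epsilon$ and
$$V+|\nabla S|^2/2\le V(a)-3\eta\quad\text{on }\{\epsilon\le S_0\le s'\}.$$
For $\psi_k=e^{S/\sigma_k}$, Taylor's formula gives $K_{k+1}\psi_{k+1}=e^{|\nabla S|^2/2+o(1)}\psi_k$ uniformly.

Let $j$ be the start of a late block. Condition on the event, of positive probability, that all particles at time $j$ satisfy $S_0<\epsilon$ and $V>V(a)-\eta/2$. Let $\tau$ be the first later time at which $\mu_k(V)<V(a)-\eta$ or some particle has $S_0\ge s'$. Since $m_k\ge\mu_k(V)$, for $j\le k<\tau$ we have
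$$\mathbb E_k\mu_{k+1}(\psi_{k+1})\le e^{-\eta}\mu_k(\psi_k)+Ce^{2\epsilon/\sigma_k}.$$
By induction, $\mathbb E[\mu_k(\psi_k)1_{\{k\le\tau\}}]\le Ce^{2\epsilon/\sigma_k}$.

One particle with $S_0\ge s'$ makes $\mu_k(\psi_k)\ge e^{(ts'-\epsilon)/\sigma_k}/N_k$. The second cause of stopping therefore has probability at most $C\sum_{k>j}N_ke^{-s/\sigma_k}$. The first cause requires a descent through a fixed subinterval of $(V(a)-\eta,V(a)-\eta/2)$ free of critical values, and Lemma 2 bounds its probability. Both bounds tend to zero as $j\to\infty$. On $\{\tau=\infty\}$, every particle from time $j$ on has $V\le V(a)$. ■

Theorems 2 and 3 together answer the question of the introduction.

*Corollary 1:* Let the observation be constant, $\alpha<1/2$, and $N_k\to\infty$. Suppose that $N_k/\log k\to c$ and $\sigma_k\log N_k\to s$, with $c,s\in[0,\infty]$. Algorithm 1 converges if $c<(1-2\alpha)/(2D)$ or $s>A$. It is trapped if $c>(1-2\alpha)/(2D)$ and $s<A$.

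*Remark 3:* Trapping has positive probability for every initial distribution, but this probability may be small if the first sample is large and well spread. The proofs show that it tends to one for a cluster placed at the relevant local optimum at the start of a late block. These results concern the particle system and do not contradict the theorem of [19] on the exact filter.

## V. Observations Generated from the Sample

In [19], the observations are built from sample values and forced to be monotone. We now treat the quantile version of this rule. Fix $p\in(0,1)$ and set $y_0=H_{lb}$. Let $y_k$ be the larger of $y_{k-1}$ and the $\lceil pN_k\rceil$th smallest of the values $H(x_k^i)$. Then $\hat b_k$ is supported on $\{H\ge y_k\}$, so a valley below the current observation must be crossed in a single move. The relevant constant is
$$\Gamma=\max_a\operatorname{dist}\big(a,\{H>H(a)\}\big),$$
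with $a$ as in (3). The resulting condition resembles the Borel–Cantelli conditions for elitist search [16]. Here, however, a successful particle must also multiply enough to move the quantile. Quantile thresholds are used in a similar way in model reference adaptive search [10].

*Theorem 4:* Suppose that the observations follow the quantile rule.

(i) If $\sum_kN_ke^{-s^2/(2\sigma_k^2)}=\infty$ for some $s>\Gamma$, then $\hat b_k(H)\to H^*$ almost surely.

(ii) If this series is finite for some $0<s<\Gamma$, then Algorithm 1 is trapped.

*Proof:* (i) Fix $\ell\in[\min H,H^*)$ and $\Gamma<s'<s$. By compactness, for small $\epsilon$ every point of $\{H\ge\ell-\epsilon\}$ lies within $s'$ of $\{H\ge\ell+4\epsilon\}$. Choose a noncritical value $t\in(\ell+2\epsilon,\ell+3\epsilon)$ and put $\psi=(H-t)_+$. For large $k$,
$$K_k\psi\ge(1-C\sigma_k)\psi\ \text{ on }\mathcal X,\qquad K_k\psi\ge c\,e^{-s^2/(2\sigma_k^2)}\ \text{ on }\{H\ge\ell-\epsilon\}.\tag{12}$$
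For the first bound, Jensen's inequality gives $K_k\psi\ge\psi-C\sigma_k^2$. This suffices where $\psi\ge\sigma_k$. It also suffices where $0<\psi<\sigma_k$, because there $|\nabla H|\ge c$ and so $K_k\psi\ge c\sigma_k$. For the second bound, integrate over a ball of fixed radius, lying within distance $s$, on which $\psi\ge\epsilon/2$.

Suppose that $y_k\le\ell+\epsilon$. The weight $F=\varphi(H-y_k)$ and $\psi$ are both nondecreasing functions of $H$. At least a fraction $p$ of the particles have $\psi=0$ and $F\le\varphi(0)$, while $F\ge\varphi(\epsilon)$ wherever $\psi>0$. Writing the covariance as an average over pairs gives
$$\operatorname{Cov}_{\mu_k}(F,\psi)\ge p\,(\varphi(\epsilon)-\varphi(0))\,\mu_k(\psi).$$
Hence $\hat b_k(\psi)\ge\kappa_0\mu_k(\psi)$ for a constant $\kappa_0>1$. This also holds if all weights vanish, since then $\mu_k(\psi)=0$.

Let $\tau$ be the first $k\ge j$ with $|y_k-\ell|>\epsilon$, and put $Y_k=\delta N_k\hat b_k(\psi)$. Then
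$$\mathbb E_k[e^{-Y_{k+1}}1_{\{k+1<\tau\}}]\le\exp\{-\kappa_0\delta(1-C\delta)N_{k+1}\hat b_k(K_{k+1}\psi)\}.$$
By (12), Lemma 7 applies for small $\delta$ and large $j$. So $\lim y_k$ almost surely avoids $(\ell-\epsilon,\ell+\epsilon)$. A countable covering gives $y_k\to H^*$, and $\hat b_k(H)\ge y_k$ completes this case.

(ii) Let $a$ attain $\Gamma$, and choose $\epsilon>0$ with $\Gamma-2\epsilon>s$. By (1), there is $\eta>0$ such that $H<H(a)-\eta$ at all points whose distance from $a$ lies in $[\epsilon,\Gamma-\epsilon]$. With positive probability, all particles up to time $j$ lie within $\epsilon$ of $a$ and have values above $H(a)-\eta$. All later observations then exceed $H(a)-\eta$.

It follows that $\hat b_k$ stays supported within $\epsilon$ of $a$ unless some perturbation has length at least $\Gamma-2\epsilon$. The probability of such a perturbation after time $j$ is at most $C\sum_{k>j}N_ke^{-s^2/(2\sigma_k^2)}$, which is less than one for large $j$. ■

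*Remark 4:* The choice of observations thus has a large effect on the finite-sample algorithm. The quantile rule removes the range of convergence at small sample sizes. It also raises the critical value of $\log N_k$ from $A/\sigma_k$ to $\Gamma^2/(2\sigma_k^2)$.

## VI. Conclusion

For smooth multimodal objectives on a torus, Gaussian noise decaying as $k^{-\alpha}$ with $\alpha<1/2$, and a constant observation, convergence of particle filtering for optimization is not monotone in the sample size. Resampling error supplies a temperature $1/(2N_k-2)$, and adding particles too quickly removes the exploration that this error provides. We identified both ends of the resulting range of failure, as well as the single threshold under quantile observations. The theorems do not decide the critical cases, and they do not cover adaptive noise or other resampling schemes.
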